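# Optimal Accuracy of Disturbance Compensation with Quantized Sensors Can Depend on the Arithmetic of the Quantization Steps

Claude

*Autonomous unpublished manuscript*

**Abstract:** The best ultimate accuracy of deterministic causal controllers is studied for single-input linear plants with matched parametric uncertainty, a matched bounded Lipschitz disturbance and a bounded initial state. Some coordinates pass through ideal rounding quantizers with steps proportional to $q$, and the others carry noise of fixed size. If the quantized channels have no common zero in the closed right half-plane, the best accuracy is shown to lie between the orders $q$ and $q^{2/3}$, whatever the relative degrees. Its exact order is found when these channels also share a relative degree $r\ge2$ and their zero dynamics satisfy a common Lyapunov inequality. For two such non-minimum-phase channels with $r=2$, the order depends on a normalized ratio of the steps. It is $q$ for a quotient of odd integers, $q^{2/3}$ for any other rational number, and $q^{4/5}$ for a quadratic irrational.

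## 1. INTRODUCTION

A controller can cancel a disturbance only as accurately as its sensors reveal it. In (Furtat, 2016) every coordinate of an uncertain linear plant is measured with noise, yet the ultimate bound involves only one noise component. The corresponding sensor must have relative degree one, and the feasibility argument assumes that its zero dynamics are stable. In the second simulation of that paper the sensors are quantizers with unequal steps, whose errors are regarded as additive noise. We ask what accuracy fixed quantizers really allow. The question matters most when the fine sensors have higher relative degree or unstable zeros, as position encoders on mechanical plants often do.

For additive noise the limit is set by the Landau–Kolmogorov inequality, as in the theory of differentiators (Levant, 2003; Seeber and Haimovich, 2026). With a Lipschitz disturbance, noise of amplitude $q$ and relative degree $r$, the state error cannot be of smaller order than $q^{2/(r+1)}$. Lower bounds for all causal controllers of a sampled double integrator are obtained from indistinguishable disturbances in (Zapf et al., 2026).

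It is known that a quantizer gives more information than this noise model suggests (Delchamps, 1989). Threshold crossings are used for state reconstruction in (Sur and Paden, 1998; Wang et al., 2008). Disturbances are handled with adjustable quantizers in (Liberzon and Nešić, 2007; Zamani and Yang, 2026). Rationality conditions appear in reachability with quantized inputs (Bicchi et al., 2002). To our knowledge, the optimal order of accuracy with fixed quantizers has not been determined for the present problem.

In this paper the quantized channels are assumed to have no common zero in the closed right half-plane. We prove three results.

1. The optimal accuracy lies between the orders $q$ and $q^{2/3}$ for all relative degrees. Both orders occur.
2. For one quantized sensor with $r\ge2$, it is asymptotic to an explicit multiple of $q$.
3. For several sensors with a common $r\ge2$ that satisfy Lyapunov inequality (13) below, its order is the smaller of $q^{2/3}$ and the value of a Diophantine approximation problem. In particular, halving one quantization step can worsen the optimal accuracy from order $q$ to order $q^{2/3}$.

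As in (Furtat, 2016), the upper bounds do not depend on the noise in the remaining sensors. The algorithms use standard components: dither (Zames and Shneydor, 1976), a zooming amplitude (Brockett and Liberzon, 2000), a disturbance observer (Umeno and Hori, 1991) and a high-gain observer (Gauthier et al., 1992).

Section 2 states the problem. Sections 3 and 4 construct two algorithms. Section 5 gives the optimal accuracy, Section 6 contains examples, and Section 7 concludes. The proofs are in Appendices A–C.

## 2. PROBLEM FORMULATION

Consider the plant of (Furtat, 2016),

$$\dot x=Ax+B(u+f),\qquad f=c_{01}^Tx+c_{02}u+c_{03}\varphi(t).\tag{1}$$

Here $x\in\mathbb R^n$, $u\in\mathbb R$, $A$ is Hurwitz and $(A,B)$ is controllable. The unknown constants $(c_{01},c_{02},c_{03})$ lie in a known compact set $\Xi$, on which $g=1+c_{02}>0$ and $c_{03}$ is not identically zero.

Write $(sI-A)^{-1}B=N(s)/D(s)$ with $D(s)=\det(sI-A)$. By controllability, the entries $N_1,\dots,N_n$ form a basis of the polynomials of degree less than $n$. With $p=d/dt$, the plant takes the form

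$$x=N(p)w,\qquad D(p)w=u+f,\tag{2}$$

where $w$ is scalar and $x\mapsto(w,\dots,w^{(n-1)})$ is a linear isomorphism. Let $\beta_j$ be the leading coefficient of $N_j$, and let $r_j=n-\deg N_j$ be the relative degree of $x_j$.

The coordinates in a nonempty set $S$ are quantized:

$$z_j=q_j\lfloor x_j/q_j+1/2\rfloor\quad(j\in S),\qquad z_j=x_j+\xi_j\quad(j\notin S).\tag{3}$$

The steps are $q_j=\rho_jq$ with fixed $\rho_j>0$, and the thresholds form the sets $\Theta_j=q_j(\mathbb Z+\frac12)$. We orient the quantized coordinates so that $\beta_j>0$. This only fixes the reading at a threshold itself. A nonempty set $J\subset S$ is called *detectable* if the $N_j$, $j\in J$, have no common root with $\operatorname{Re}s\ge0$. This is the strong detectability of (Hautus, 1983).

The data are admissible if $|x(0)|\le1$ and the signals $\varphi,\xi_j$ are bounded by 1 and 1-Lipschitz. Other fixed positive bounds change only the constants below.

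A controller is any deterministic causal map from $z$ to a locally integrable $u$. We require only that each absolutely continuous closed-loop solution on $[0,t]$, $t\ge0$, extends to $[0,\infty)$ for every admissible extension of $\varphi$ and $\xi$. The *accuracy* of a controller is the supremum of $\limsup_{t\to\infty}|x(t)|$ over all parameters, admissible data and solutions, where $|\cdot|$ is the Euclidean norm. The goal is to find the order, as $q\to0$, of

$$\delta^*(q)=\text{the infimum of the accuracy over all controllers}.\tag{4}$$

Positive constants $c,C$ may depend on $A,B,\Xi,S,\rho$, but not on $q$. The symbol $\asymp$ means equality up to such constants for all small $q$. The $m$th coordinate vector is $E_m$. All filters start from rest.

## 3. PARKING ALGORITHM

Let $J$ be detectable and $d=\max_{j\in J}\deg N_j$. There are stable transfer functions $W_j$ of relative degree at least $d$ such that

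$$\sum_{j\in J}W_j(s)N_j(s)=1.\tag{5}$$

Indeed, the greatest common divisor of the $N_j$ is Hurwitz, so some Hurwitz polynomial $H$ of degree $2d$ equals $\sum U_jN_j$ with polynomial $U_j$. Fix $i$ with $\deg N_i=d$. Reduce each $U_j$, $j\ne i$, modulo $N_i$ and adjust $U_i$. Then all $\deg U_j\le d$, and we take $W_j=U_j/H$.

Now let $r_j=r$ for all $j\in J$, so that $d=n-r$. The equilibria of (2) are the points $N(0)a$, $a\in\mathbb R$. The first algorithm holds the state near an equilibrium that is close to a threshold of every sensor in $J$:

$$|a|\le1,\qquad |N_j(0)a-\theta_j|\le\mu^{r+1},\quad\theta_j\in\Theta_j\quad(j\in J).\tag{6}$$

Here $\mu>0$ is small. The other design parameters are $\sigma,\kappa\in(0,1)$, an integer $K\ge1$, and $\omega_0\ge1$. Put $\tau=\kappa\mu$.

Choose a smooth 1-periodic function $\psi$ that vanishes near the integers and has $\psi^{(d)}(1/4)=1$ and $\psi^{(d)}(3/4)=-1$. Introduce the dither

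$$\omega(t)=\mu^{r+1}+\omega_0e^{-\sigma t},\qquad w^\circ=K\tau^d\omega(t)\psi(t/\tau),\qquad x^\circ=N(p)w^\circ.\tag{7}$$

At the multiples of $\tau/(4K)$, read from $z_j$ whether $x_j\ge\theta_j$. If two consecutive answers in $[m\tau,(m+1)\tau]$ differ, let $t'$ be the later instant of the first such pair, and set $\hat X_j=-x_j^\circ(t')$ during the next period. Otherwise set $\hat X_j=0$ during the next period. During the first period also set $\hat X_j=0$.

The control law is

$$u=u_0+D(p)w^\circ,\qquad u_0=Q(\mu p)\Big[u_0-D(p)\sum_{j\in J}W_j(p)\hat X_j\Big],\tag{8}$$

where $Q(s)=(1+s)^{-2r-1}\sum_{m=0}^r\binom{2r+1}{m}s^m$. The filters $Q(\mu s)$ and $Q(\mu s)D(s)W_j(s)$ are strictly proper.

**Proposition 1.** There are $\sigma,\kappa,K,\mu_0,C$, independent of the steps, with the following property. If (6) holds with $\mu\le\mu_0$ and $\omega_0$ is large enough, then (8) ensures

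$$\limsup_{t\to\infty}|x(t)-N(0)a|\le C\mu^2.$$

The proof is in Appendix A.

## 4. SWEEPING ALGORITHM

Let $S$ be detectable and contain at least two sensors, numbered 1 and 2. The relative degrees are now arbitrary. The second algorithm moves the state so that one of these two sensors is always crossing thresholds.

There is a trigonometric polynomial $w_0$ with

$$\max_{j=1,2}|N_j(p)\dot w_0(t)|\ge3\quad\text{for all }t.\tag{9}$$

To see this, use the independence of $N_1,N_2$ to choose positive integers $m_1,m_2$ for which the vectors $(N_1,N_2)(\mathrm im_1)$ and $(N_1,N_2)(\mathrm im_2)$ span $\mathbb C^2$. Put $w_0=\operatorname{Re}(a_1e^{\mathrm im_1t}+a_2e^{\mathrm im_2t})$. For each $t$, the map $(a_1,a_2)\mapsto(N_1(p)\dot w_0,N_2(p)\dot w_0)(t)$ sends $\mathbb C^2$ onto $\mathbb R^2$. Its kernels form a smooth one-parameter family of planes in $\mathbb R^4$, whose union has measure zero. Choose $(a_1,a_2)$ outside this union and rescale.

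Let $\chi$ be smooth, zero on $[0,1]$ and one on $[2,\infty)$. Put

$$\mu=q^{1/3},\quad\tau=\kappa\mu,\quad\omega(t)=\mu^2+\omega_0e^{-\sigma t},\quad x^\circ=N(p)(K\omega\chi w_0).\tag{10}$$

Sample and hold $z_j$, $j\in S$, with a period that divides $\tau$ and is at most $\tau^{n+1}$. For $j=1,2$, extract one data point from each cell $I_m=[m\tau,(m+1)\tau]$:

- If two consecutive readings in the cell differ, take the later instant of the first such pair and a threshold between the two readings.
- Otherwise take the last instant and its reading.

For $m\tau\le t<(m+1)\tau$, choose $j=j(t)\in\{1,2\}$ with $|N_j(p)\dot w_0(m\tau)|\ge3$. Interpolate its data from $I_{m-1},I_{m-3},\dots,I_{m-2r_j-1}$ by a polynomial of degree at most $r_j$. Let $\hat\zeta(t)$ be the derivative of order $r_j-1$ of this polynomial at $t$. If $m\le2r_j$, put $\hat\zeta=0$.

The signal $\hat\zeta$ estimates $\zeta=x_j^{(r_j-1)}$. With $\eta=(w,\dots,w^{(n-2)})^T$, we have

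$$w^{(n-1)}=\zeta/\beta_j-l_j^T\eta,\qquad\dot\eta=L_j\eta+E_{n-1}\zeta/\beta_j,$$

where $l_j$ is known and $L_j$ is the companion matrix with last row $-l_j^T$. Using (5) for $J=S$ and the held readings, introduce

$$\hat w=\sum_{i\in S}W_i(p)z_i,\qquad\dot{\hat\eta}=L_j\hat\eta+E_{n-1}\hat\zeta/\beta_j+\Lambda(\hat w-\hat\eta_1).\tag{11}$$

Here $\Lambda_m=\binom{n-1}{m}\lambda_0^m$, and $\lambda_0$ is a large constant. Let $\hat x$ be the state that corresponds under (2) to $(\hat\eta,\ \hat\zeta/\beta_j-l_j^T\hat\eta)$. Define $\ell$ by $\ell^TN(s)=(s+1)^{n-1}$, and apply

$$u=-\frac{2\mu p+1}{\mu^2p(\mu p+1)}\,\ell^T(\hat x-x^\circ).\tag{12}$$

**Proposition 2.** There are $\lambda_0,\sigma,\kappa,K,C$ such that, for small $q$ and large enough $\omega_0$, controller (12) has accuracy at most $Cq^{2/3}$.

The proof is in Appendix A. Neither algorithm reads a sensor outside $S$.

## 5. OPTIMAL ACCURACY

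**Theorem 1.** If $S$ is detectable, then $cq\le\delta^*(q)\le Cq^{2/3}$ for all small $q$.

**Theorem 2.** Let $S=\{i\}$ be detectable and $r=r_i\ge2$. Then

$$\delta^*(q)=\frac{|N(0)|}{2|N_i(0)|}\,q_i+O\big(q^{(r+1)/2}\big).$$

For the main result, let $S$ contain at least two sensors, all of relative degree $r\ge2$. Then $d=n-r\ge1$. Write $N_j(s)/\beta_j=s^d+\gamma_j^T(1,s,\dots,s^{d-1})^T$. The zero dynamics of sensor $j$ are given by the companion matrix $Z_j$ with last row $-\gamma_j^T$. Assume that

$$Z_j^TP+PZ_j>0\quad(j\in S)\qquad\text{for some }P=P^T.\tag{13}$$

The matrix $P$ may be indefinite. Condition (13) excludes roots of $N_j$ on the imaginary axis, so $N_j(0)\ne0$. Introduce

$$\Phi(q)=\min_{J\subset S\text{ detectable}}\ \min_{a\in\mathbb R}\Big\{|a|+\max_{j\in J}\operatorname{dist}\big(N_j(0)a,\Theta_j\big)^{2/(r+1)}\Big\}.\tag{14}$$

**Theorem 3.** Let $S$ be detectable, $|S|\ge2$, $r_j=r\ge2$ for all $j\in S$, and let (13) hold. Then

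$$\delta^*(q)\asymp\min\{q^{2/3},\Phi(q)\}.$$

Theorems 1–3 are proved in Appendix B. Theorem 3 says that the better of the two algorithms is optimal up to a constant. To beat $q^{2/3}$, a controller must keep some sensor near a threshold at all times. Condition (13) then traps the state near one equilibrium, and the sensors with a threshold near that equilibrium must form a detectable set.

**Corollary 1.** Under the assumptions of Theorem 3, let $S=\{1,2\}$ and $r=2$, and let both sensors be non-minimum-phase. Put $\vartheta=q_1|N_2(0)|/(q_2|N_1(0)|)$.

- (a) If $\vartheta$ is a quotient of odd integers, then $\delta^*\asymp q$.
- (b) If $\vartheta$ is any other rational number, then $\delta^*\asymp q^{2/3}$.
- (c) If $\vartheta$ is a quadratic irrational, then $\delta^*\asymp q^{4/5}$.
- (d) For almost every $\vartheta$, $\delta^*=q^{4/5+o(1)}$.
- (e) For a dense $G_\delta$ set of $\vartheta$, the ratio $\log\delta^*/\log q$ has lower limit $2/3$ and upper limit $1$ as $q\to0$.

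**Corollary 2.** Under the assumptions of Theorem 3, let $k$ be the least size of a detectable subset of $S$. For almost every $(\rho_j)_{j\in S}$,

$$\lim_{q\to0}\frac{\log\delta^*(q)}{\log q}=\max\Big\{\frac23,\ \frac{2k}{2+(k-1)(r+1)}\Big\}.$$

The corollaries are proved in Appendix C.

**Remark 1.** Replace the quantization errors by arbitrary noises $|\xi_j|\le q_j/2$, and let $r=\min_{j\in S}r_j$. Lemma 1 of Appendix B is unchanged, and the noise can mask perturbation (B.1) with $\tau=cq^{1/(r+1)}$. Hence every controller then has accuracy at least $cq^{2/(r+1)}$. By Theorem 1, the additive model loses a power of $q$ for every detectable $S$ with $r\ge3$.

**Remark 2.** Condition (13) is open. It holds when all $N_j/\beta_j$ are close to one polynomial without roots on the imaginary axis, as one sees by solving Lyapunov equations on the stable and unstable subspaces. Every polynomial basis and every monic Hurwitz $D$ of degree $n$ define a plant through (2). Therefore the numerators $N_j=\prod_{l\ne j}(s-\lambda_l)$, with distinct $\lambda_1,\dots,\lambda_k$ near 1 and $n=k+r-1$, realize every pair $k,r\ge2$ in Corollary 2.

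**Remark 3.** Only the ultimate error is optimized. The algorithms use fast sampling, and their transients can be large.

## 6. EXAMPLES

Let $S=\{1,2\}$ and

$$A=\begin{bmatrix}1&0&1\\0&2&1\\8&-27&-6\end{bmatrix},\qquad B=\begin{bmatrix}0\\0\\1\end{bmatrix}.$$

Then $D=(s+1)^3$ and $N=(s-2,\ s-1,\ (s-1)(s-2))^T$. Both sensors have relative degree two and an unstable zero. Since $Z_1=2$ and $Z_2=1$, condition (13) holds with $P=1$. Corollary 1 gives the following orders.

| $q_1$ | $q_2$ | $\vartheta$ | order of $\delta^*$ |
|---|---|---|---|
| $2q$ | $q$ | $1$ | $q$ |
| $\sqrt2\,q$ | $q$ | $1/\sqrt2$ | $q^{4/5}$ |
| $q$ | $q$ | $1/2$ | $q^{2/3}$ |

The first quantizer becomes finer from row to row, and the optimal accuracy becomes worse. In the first row the equilibrium $(q,q/2,-q)^T$ lies on a threshold of both sensors. In the last row the line of equilibria stays at distance at least $cq$ from all intersections of their thresholds.

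Next, take $x=(w,\dots,w^{(n-1)})^T$, $n\ge2$, with only $x_1$ quantized. Theorem 2 gives $\delta^*=q_1/2+O(q^{(n+1)/2})$. The additive model allows no order better than $q^{2/(n+1)}$.

## 7. CONCLUSIONS

For plant (1) with a detectable set of quantized sensors, the optimal accuracy lies between the orders $q$ and $q^{2/3}$, and neither bound can be improved in general. The asymptotic constant is found for one sensor of relative degree at least two. For a common relative degree $r\ge2$ and under condition (13), the exact order is governed by how closely the line of equilibria approaches intersections of thresholds. The exact order for unequal relative degrees, or without (13), is not determined here in general.

## APPENDIX A

Fix a horizon $t^*$, and let $\|y\|$ be the essential supremum of $|y|/\omega$ on $[0,t^*]$. Both weights satisfy $\omega(t')\le e^{\sigma|t-t'|}\omega(t)$ and $|\omega^{(m)}|\le\sigma\omega$ for $m\ge1$. Hence a proper filter $G(s)$ with poles in $\operatorname{Re}s<-\sigma$ and impulse response $h$ has gain at most $\int e^{\sigma t}|h|(dt)$ in this norm. The same bound holds for $G(\mu s)$ with $\mu\le1$. We choose $\sigma$ small enough for all the fixed stable filters below, uniformly on $\Xi$.

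By *free terms* we mean responses to initial values. Since $x^\circ$ vanishes near $t=0$, they do not depend on $\omega_0$. Together with their first two derivatives, they are bounded by $C_\mu e^{-\sigma t}$, where $C_\mu$ may depend on $\mu$. We take $\omega_0\ge C_\mu$. In the estimates, $C$ does not depend on $\mu,\omega_0,t^*$, nor on $\kappa,K$ until these have been fixed.

**Proof of Proposition 1.** Put $X=(x-N(0)a)/g-x^\circ$. Since $AN(0)=-BD(0)$,

$$\dot X=AX+B(u_0+F),\qquad F=c_{01}^T(X+x^\circ)+\frac{c_{03}\varphi+(c_{01}^TN(0)-D(0))a}{g}.$$

Thus the unknown gain no longer multiplies the control. From (7), for $j\in J$,

$$x_j^\circ=K\omega\big(\beta_j\psi^{(d)}(t/\tau)+O(\tau)\big),\qquad\tau\|\dot x_j^\circ\|+\tau^{r-1}\|x^\circ\|+\tau^r\|\dot x^\circ\|\le CK.\tag{A.1}$$

Write $1-Q(s)=s^{r+1}\tilde Q(s)$. Both $Q$ and $\tilde Q$ have relative degree $r+1$. With $\nu_j=\hat X_j-X_j$, equations (5) and (8) give

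$$X=\mu^{r+1}\tilde Q(\mu p)\frac{p^rN(p)}{D(p)}\dot F-Q(\mu p)\sum_{j\in J}N(p)W_j(p)\nu_j+\text{free terms}.$$

The columns $s^rN/D$ and $NW_j$ are stable and grow at most like $s^{r-1}$. Their entries with indices in $J$ are proper. For $m\le r$, the filters $(s+1)^mQ(\mu s)$ and $(s+1)^m\tilde Q(\mu s)$ have gain at most $C\mu^{-m}$. Therefore

$$\mathcal M:=\max_{j\in J}\big(\|X_j\|+\mu\|\dot X_j\|\big)+\mu^{r-1}\|X\|+\mu^r\|\dot X\|\le C\big(1+\mu^{r+1}\|\dot F\|+\max_j\|\nu_j\|\big).$$

By (A.1) and $\omega\ge\mu^{r+1}$, we also have $\mu^{r+1}\|\dot F\|\le C(1+\mu\mathcal M+\mu K\kappa^{-r})$.

Suppose that

$$|X_j|\le\beta_jK\omega/2\quad\text{on }[0,t^*]\quad(j\in J).\tag{A.2}$$

By (6), $(x_j-\theta_j)/g=X_j+x_j^\circ+O(\omega)$. For large $K$ and small $\tau$, this is positive at phase $1/4$ and negative at phase $3/4$ of each completed period. So the instant $t'$ exists, and $x_j(t'')=\theta_j$ at some $t''$ within $\tau/(4K)$ of it. During the next period,

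$$|\nu_j(t)|\le|x_j^\circ(t')-x_j^\circ(t'')|+C\omega(t)+|X_j(t)-X_j(t'')|\le C\omega(t)(1+\kappa\mathcal M).$$

The same bound holds in the first period, because $|X(0)|\le C\omega(0)$. Consequently, for some $C_0\ge1$,

$$\mathcal M\le C_0\big(1+(\kappa+\mu)\mathcal M+\mu K\kappa^{-r}\big).$$

Fix $\kappa=1/(4C_0)$, then a large $K$ with $\beta_jK>8C_0$ for all $j\in J$, and then a small $\mu_0\le\kappa^r/K$. We obtain $\mathcal M\le4C_0$, which makes (A.2) strict. It is also strict at $t=0$, so by continuity it holds for every $t^*$. Hence $|x-N(0)a|\le C\mu^{1-r}\omega(t)$, and the right side tends to $C\mu^2$. ∎

**Proof of Proposition 2.** Put $X=x-x^\circ$, $v=\ell^TX$ and $\nu=\ell^T(\hat x-x)$. Since $\ell^TB=1$,

$$\dot v=gu+F,\qquad F=(\ell^TA+c_{01}^T)x+c_{03}\varphi-\ell^T\dot x^\circ.$$

Substituting (12) gives

$$v=\frac{\mu^2(\mu p+1)\dot F-g(2\mu p+1)\nu}{(\mu p)^3+(\mu p)^2+2g\mu p+g}+\text{free terms}.$$

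The denominator is Hurwitz for every $g>0$, and both filters have relative degree two. Moreover, $X=N(p)(p+1)^{1-n}v$ up to free terms, and $\|\dot x^\circ\|+\|\ddot x^\circ\|\le CK$. Therefore

$$\mathcal M:=\|X\|+\mu\|\dot X\|+\mu^2\|\ddot X\|\le C\big(1+\mu\mathcal M+\mu^2K+\|\hat x-x\|\big).\tag{A.3}$$

Suppose that $K\kappa\ge\max_j\rho_j$ and

$$|AX|\le K\omega\quad\text{on }[0,t^*].\tag{A.4}$$

We claim that

$$\|\hat\zeta-\zeta\|\le C(1+\kappa\mathcal M+\mu^2K).\tag{A.5}$$

In the initial cells where $\hat\zeta=0$, this follows from $x=X$, $|x(0)|\le1$ and $t\le C\tau$. Afterwards the interpolation nodes are at least $\tau$ apart and lie in $[t-(2n+2)\tau,t]$. Taylor's formula and the Lagrange formula give

$$|\hat\zeta-\zeta|\le C\tau^2\sup|x_j^{(r_j+1)}|+C\tau^{1-r_j}\cdot(\text{largest data error}),\tag{A.6}$$

with the supremum over that window. Since $x_j^{(r_j-1)}$ is a linear function of $x$, the first term is at most $C\tau^2\sup|\ddot x|\le C\omega(\mu^2K+\kappa^2\mathcal M)$.

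A data point that comes from a change of reading has error at most $\tau^{n+1}\sup|\dot x|$, so its contribution obeys the same bound. Any other data point contributes at most $Cq\tau^{1-r_j}$. This is at most $C\omega$ if $r_j=1$. It is also at most $C\omega$ for $t\le3$, once $\omega_0$ is large.

For $t\ge3$ and $r_j\ge2$, such data points do not occur. Indeed, $\dot x_j^\circ=K\omega(N_j(p)\dot w_0+O(\sigma))$ after time 2. For small $\sigma$ and $\tau$, the choice of $j$ gives $|\dot x_j^\circ|\ge2K\omega$ throughout the window. Since $r_j\ge2$, we have $\dot X_j=(AX)_j$, and (A.4) yields $|\dot x_j|\ge K\mu^2$. The derivative $\dot x_j$ is continuous, so $x_j$ changes by at least $K\kappa\mu^3\ge q_j$ across each cell. This proves (A.5).

A held reading has error at most $q_i/2+\tau^{n+1}\sup|\dot x|$, with the supremum over the last sampling period. By (5), $\|\hat w-w\|$ therefore obeys the bound in (A.5) as well.

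In the coordinates $\lambda_0^{-m}(\hat\eta_m-\eta_m)$, the error matrix of (11) is $\lambda_0A_0+O(1)$, where $A_0$ is fixed and has characteristic polynomial $(s+1)^{n-1}$. For a fixed large $\lambda_0$, a quadratic Lyapunov function of $A_0$ gives exponential stability under every switching of $j$. Take $\sigma$ below the decay rate. Then $\|\hat x-x\|$ also obeys the bound in (A.5), and (A.3) becomes

$$\mathcal M\le C_0\big(1+(\kappa+\mu)\mathcal M+\mu^2K\big),\qquad C_0\ge1.$$

Fix $\kappa=1/(4C_0)$, then a large $K$, and then let $q$ be small. We get $\mathcal M\le4C_0$, which makes (A.4) strict. By continuity, (A.4) holds for every $t^*$. Hence $|x|\le C\omega(t)$, and the right side tends to $Cq^{2/3}$. ∎

## APPENDIX B

**Upper bounds in Theorems 1–3.** If $S=\{i\}$ is detectable, apply Proposition 1 with $a=q_i/(2N_i(0))$, $\theta_i=q_i/2$ and $\mu\to0$. This gives $\delta^*\le|N(0)||a|$, which is the upper bound in Theorem 2 and covers Theorem 1 for one sensor. Proposition 2 covers $|S|\ge2$.

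In Theorem 3 we have $0<\Phi\le Cq^{2/(r+1)}$. Proposition 1, with a minimizer of (14) and $\mu=\sqrt\Phi$, gives $\delta^*\le C\Phi$.

**Preparation for the lower bounds.** Fix parameters with $c_{03}\ne0$, the initial state $x(0)=0$, and a controller with accuracy less than $\delta$. We may assume that $\delta$ is small.

A *history* is a closed-loop solution on $[0,T]$, together with admissible $\varphi,\xi$ that vanish at $T$. A *continuation* is an admissible closed-loop extension of it to $[0,\infty)$. The first lemma is a locking argument in the manner of (Blum and Blum, 1975).

**Lemma 1.** There is a history all of whose continuations satisfy $|x(t)|<\delta$ for $t\ge T$.

*Proof.* Otherwise every history has a continuation with $|x(t')|\ge\delta$ at some $t'\ge T$. Cut it at $t'$, bring $\varphi,\xi$ linearly to zero on $[t',t'+1]$, and extend the solution. This gives a longer history. Start with $T=0$ and repeat. By causality, the union of these histories is a closed-loop solution. It has $\limsup|x|\ge\delta$, a contradiction. ∎

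Fix this history. The *size* of a continuation is the least common bound on $|\varphi|,|\dot\varphi|,|\xi_j|,|\dot\xi_j|$ after $T$. A continuation is *mild* if its size is at most $1/2$. A continuation of size zero exists.

We use the following substitution. Let $e\in C^{n+1}$ vanish up to a time $t_0\ge T$, and put

$$x'=x+N(p)e,\qquad\varphi'=\varphi+\frac{(D-c_{01}^TN)(p)e}{c_{03}},\qquad\xi_j'=\xi_j-N_j(p)e\quad(j\notin S).$$

Then $x'$ solves (1) with the same control, and the readings outside $S$ are unchanged. There is $e_0>0$ such that, if $|e^{(m)}|\le e_0$ for $0\le m\le n+1$, then $\varphi,\xi_j$ and their derivatives change by at most $1/4$.

Call $e$ *invisible* on $[t_0,t_1]$ if it satisfies these bounds and changes no quantized reading there. In that case $x'$ is a closed-loop solution on $[0,t_1]$. Freeze $\varphi',\xi'$ after $t_1$ and extend the solution. Starting from a mild continuation, we obtain another continuation whose size is larger by at most $1/4$.

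**Lower bound in Theorem 1.** Fix a nonzero smooth $\psi$ supported in $(0,1)$, with derivatives of orders $0,\dots,n+1$ bounded by $e_0$. For $\tau\le1$, the function

$$e(t)=\tau^{n+1}\psi\big((t-t_0)/\tau\big)\tag{B.1}$$

obeys the same derivative bounds. It satisfies $|N_j(p)e|\le C\tau^{r_j+1}$ and $\max|N(p)e|\ge c\tau^2$. Choose $\tau$ by $c\tau^2=2\delta$. By Lemma 1, $e$ cannot be invisible along a mild continuation. Thus every interval $[t_0,t_0+\tau]$ with $t_0\ge T$ contains an instant at which

$$\operatorname{dist}(x_j,\Theta_j)\le C\tau^{r_j+1}\quad\text{for some }j\in S.\tag{B.2}$$

In particular, $q_j/2\le\delta+C\tau^2\le C\delta$. ∎

From now on, $r_j=r\ge2$ for all $j\in S$ and $\delta\le c_0q^{2/3}$. The small constant $c_0$ is chosen last, and no other constant depends on it.

**Lemma 2.** There is a constant $C$ such that, with $\varepsilon=C\delta^{(r+1)/2}$, every mild continuation satisfies

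$$\min_{j\in S}\operatorname{dist}(x_j(t),\Theta_j)\le\varepsilon\quad\text{for all }t\ge T.$$

*Proof.* Apply (B.2) on $[t+2m\tau,t+(2m+1)\tau]$ for $0\le m<|S|(r-1)$. Some sensor $j$ occurs at $r-1$ instants that are at least $\tau$ apart. The derivatives $\dot x_j$ and $x_j^{(r-1)}$ are linear functions of $x$, so they are bounded by $C\delta$. Hence $x_j$ varies by at most $C\delta^{3/2}\le Cc_0^{3/2}q$ over the whole window, and the same threshold $\theta$ occurs at all these instants. Lagrange interpolation of $x_j-\theta$ at these instants gives

$$|x_j(t)-\theta|\le C\tau^{r+1}+C\delta\tau^{r-1}\le C\delta^{(r+1)/2}.\qquad∎$$

Note that $\varepsilon/q\le Cc_0^{3/2}$ is as small as we wish.

**Lower bound in Theorem 2.** By the upper bound, any $\delta$ slightly above $\delta^*$ satisfies $\delta\le c_0q^{2/3}$ for small $q$. Along a mild continuation, Lemma 2 and continuity keep $x_i$ within $\varepsilon$ of one threshold. Average (2) over $[T,T+L]$. Since $x$ is bounded, the averages satisfy $\bar x=N(0)\bar w+O(1/L)$. Also $|\bar x|\le\delta$ and $|\bar x_i|\ge q_i/2-\varepsilon$. Letting $L\to\infty$ gives

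$$\delta\ge\frac{|N(0)|}{|N_i(0)|}\Big(\frac{q_i}2-\varepsilon\Big).$$

Finally let $\delta\downarrow\delta^*=O(q)$. ∎

Now assume (13), and scale $P$ so that $Z_j^TP+PZ_j\ge I$. Put $\pi=(\dot w,\dots,w^{(d)})^T$ and $Y_j=x_j/\beta_j$. For every $j\in S$,

$$x_j=N_j(0)w+O(|\pi|),\qquad\dot Y_j=w^{(d+1)}+\gamma_j^T\pi,\qquad\dot\pi=Z_j\pi+E_d\dot Y_j.\tag{B.3}$$

**Lemma 3.** There are constants $K_1,K_2$ such that every mild continuation has $|\pi|<K_1\varepsilon$ at some time $T'\ge T$. After any such time it satisfies $|\pi|\le K_2\varepsilon$.

*Proof.* Let $K$ be large and $K_1=K^3$. The constants $C$ and $O(\cdot)$ in this proof do not depend on $K$.

Take $t_0\ge T$, put $\pi_0=\pi(t_0)$, and suppose that $R=|\pi_0|\ge K^3\varepsilon$. Let $h=K\varepsilon/R\le K^{-2}$. Let $t_1\le t_0+h$ be maximal such that $|\pi-\pi_0|\le K^2\varepsilon$ on $[t_0,t_1]$. On this interval, integration of (B.3) gives

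$$\pi(t)-\pi_0=(t-t_0)Z_j\pi_0+E_d\big(Y_j(t)-Y_j(t_0)\big)+O(\varepsilon)\quad(j\in S).\tag{B.4}$$

So each $Y_j$ varies by at most $CK^2\varepsilon$. For small $c_0$, each $x_j$ comes within $\varepsilon$ of at most one threshold on $[t_0,t_1]$.

Let $i\in S$ minimize $\gamma_i^T\pi_0$. By (B.3), $\dot Y_i\le\dot Y_j+CK^2\varepsilon$ for every $j$. Consequently, if $x_j$ is within $\varepsilon$ of its threshold at two times $t'<t''$ in $[t_0,t_1]$, then

$$Y_i(t'')-Y_i(t')\le2\varepsilon/\beta_j+CK^2\varepsilon h\le C\varepsilon.$$

Consider each value above $Y_i(t_0)$ that $Y_i$ attains on $[t_0,t_1]$. Label it by a sensor that is within $\varepsilon$ of a threshold when the value is first attained. Lemma 2 supplies such a sensor. Higher values are first attained later, so values with the same label differ by at most $C\varepsilon$. There are only $|S|$ labels. Hence $Y_i(t)-Y_i(t_0)\le C\varepsilon$ on $[t_0,t_1]$.

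Symmetrically, if $l$ maximizes $\gamma_l^T\pi_0$, then $Y_l(t)-Y_l(t_0)\ge-C\varepsilon$. For each $t$, some convex combination of these two increments is therefore $O(\varepsilon)$. The same combination of equations (B.4) gives

$$\pi(t)-\pi_0=(t-t_0)Z(t)\pi_0+O(\varepsilon),$$

where $Z(t)$ is a convex combination of $Z_i$ and $Z_l$. In particular, $|\pi(t)-\pi_0|\le CK\varepsilon<K^2\varepsilon$, so $t_1=t_0+h$. For $V=\pi^TP\pi$ and large $K$, we obtain

$$V(t_0+h)-V(t_0)\ge hR^2-CR\varepsilon-CK^2\varepsilon^2\ge R\varepsilon.\tag{B.5}$$

Repeat this step as long as $|\pi|\ge K^3\varepsilon$ at the start of the step. The function $V$ is bounded because $|x|<\delta$. By (B.5), the sequence of steps is finite, and it ends with $|\pi|<K^3\varepsilon$. This proves the first assertion.

Now let $|\pi(T')|<K^3\varepsilon<|\pi(t)|$ with $t>T'$. Start the steps at the last time before $t$ at which $|\pi|=K^3\varepsilon$. They end after $t$, and the total increase of $V$ is at most $CK^6\varepsilon^2$. By (B.5), each step has $R\le CK^6\varepsilon$. During a step $|\pi|\le2R$, which proves the second assertion. ∎

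**Lower bound in Theorem 3.** It suffices to deduce $\Phi\le C\delta$ from $\delta\le c_0q^{2/3}$.

Take a continuation of size zero and a time $T'$ from Lemma 3. Put $a=w(T')$, so that $|a|\le C\delta$. Let $\mathcal C$ be the set of mild continuations that agree with this one up to $T'$. All of them satisfy $|\pi|\le K_2\varepsilon$ after $T'$.

By Lemma 2 and (B.3), $w$ then stays within $C\varepsilon$ of the union of the $|S|$ progressions $\Theta_j/N_j(0)$. Their spacings are at least $cq$, and $\varepsilon/q$ is small. So each connected component of this neighbourhood has length $O(\varepsilon)$. By continuity, there is a constant $K_3$ such that, throughout $\mathcal C$,

$$|x_j(t)-N_j(0)a|\le K_3\varepsilon\qquad(j\in S,\ t\ge T').\tag{B.6}$$

Let $K_4=1+3K_2\max|N_j(\lambda)/\lambda|$, where $j$ ranges over $S$ and $\lambda$ over all roots of $\prod_{i\in S}N_i$. Define

$$J=\{j\in S:\operatorname{dist}(N_j(0)a,\Theta_j)\le(K_3+K_4)\varepsilon\}.$$

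This set is nonempty by Lemma 2. If it is detectable, then $\Phi\le C\delta+C\varepsilon^{2/(r+1)}\le C\delta$, as required. Suppose instead that the $N_j$, $j\in J$, have a common root $\lambda$ with $\operatorname{Re}\lambda\ge0$. By (13), $\operatorname{Re}\lambda>0$.

We first move all sensors off their thresholds. Along the chosen continuation of size zero, shrink an open interval after $T'$ once for each $j\in S$, until each $x_j$ either avoids $\Theta_j$ or is constant on it. Take $t_0$ in this interval and $e(t)=\max(t-t_0,0)^{n+2}$. Just after $t_0$, each $N_j(p)e$ is small and positive, because $\beta_j>0$. Since (3) rounds ties upward, $e$ is invisible on a short interval $[t_0,t_2]$. We obtain a member of $\mathcal C$ of size at most $1/4$. By continuity, its quantized coordinates avoid all thresholds on some interval $[t_2,t_3]$.

Perturb this member by

$$e(t)=3K_2\varepsilon\,\chi(t)\operatorname{Re}\big(\lambda^{-1}e^{\lambda(t-t_4)}\big),$$

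where $\chi$ is smooth, zero before $t_2$ and one after $t_3$. For large $t_4$, the function $e$ and its derivatives are arbitrarily small on $[t_2,t_3]$, so $e$ is invisible there.

On $[t_3,t_4]$, the derivatives of $e$ of orders $0,\dots,n+1$ are bounded by $C\varepsilon\le e_0$. For $j\in J$ we have $N_j(p)e=0$. For $j\in S\setminus J$ we have $|N_j(p)e|\le K_4\varepsilon$, which changes no reading by (B.6) and the definition of $J$.

Thus $e$ is invisible on $[t_2,t_4]$ and produces another member of $\mathcal C$. The values of $\dot w(t_4)$ for the two members differ by $3K_2\varepsilon$. This contradicts $|\pi|\le K_2\varepsilon$. ∎

## APPENDIX C

**Proof of the corollaries.** Fix a detectable set, numbered $J=\{1,\dots,k\}$. Put

$$\vartheta_j=\frac{q_1|N_j(0)|}{q_j|N_1(0)|},\qquad\Delta(m)=\max_{j\in J}\operatorname{dist}(m\vartheta_j,2\mathbb Z+1).$$

Moving $a$ to the nearest point of $\Theta_1/N_1(0)$ increases the expression in (14) by at most a constant factor. Hence the inner minimum in (14) has the order of

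$$\Psi(q)=\min_{m\text{ odd}}\big\{q|m|+(q\Delta(m))^{2/(r+1)}\big\}.\tag{C.1}$$

Let $\alpha_k=2k/(2+(k-1)(r+1))$. For $k=1$ we have $\Psi=q=q^{\alpha_1}$. For $k\ge2$, suppose that for some $b\ge0$

$$\max_{2\le j\le k}\operatorname{dist}(m\vartheta_j,\mathbb Z)\ge c|m|^{-1/(k-1)-b}\quad\text{for all integers }m\ne0.\tag{C.2}$$

By the Borel–Cantelli lemma, almost every $\rho$ satisfies (C.2) for every $b>0$, with $c$ depending on $b$. For $k=2$ and a quadratic irrational $\vartheta_2$, it holds with $b=0$ by Liouville's inequality.

Put $M=q^{\alpha_k-1}\ge1$, so that $qM=(qM^{-1/(k-1)})^{2/(r+1)}=q^{\alpha_k}$. Considering $|m|\ge M$ and $|m|<M$ separately in (C.1) gives $\Psi\ge cq^{\alpha_k}M^{-b}$.

For the reverse bound we use the classical transference argument (Cassels, 1957). The vectors

$$\big(l/M,\ M^{1/(k-1)}(l\vartheta_2-l_2),\ \dots,\ M^{1/(k-1)}(l\vartheta_k-l_k)\big),\qquad l,l_j\in\mathbb Z,$$

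form a lattice of determinant one. By (C.2), its nonzero vectors have maximum norm at least $cM^{-b}$. Minkowski's second theorem states that the product of the successive minima of such a lattice, in this norm, is at most one. So there are $k$ independent lattice vectors of norm at most $CM^{(k-1)b}$. Consequently every point of $\mathbb R^k$ is within $CM^{(k-1)b}$ of the lattice.

Approximate the point whose first coordinate is zero and whose $j$th coordinate is $M^{1/(k-1)}(1-\vartheta_j)/2$. For $m=2l+1$ we get

$$|m|\le CM^{1+(k-1)b},\qquad\Delta(m)\le CM^{-1/(k-1)+(k-1)b}.$$

Therefore

$$cq^{\alpha_k}M^{-b}\le\Psi(q)\le Cq^{\alpha_k}M^{(k-1)b}.\tag{C.3}$$

The exponent $\alpha_k$ decreases with $k$, and there are finitely many sets $J$. Theorem 3 and (C.3), with $b\downarrow0$, prove Corollary 2.

In Corollary 1 the only detectable set is $S$, and $q\le\Psi\le2q^{2/3}$. Thus $\delta^*\asymp\Psi$. In case (a), $\Delta(m)=0$ for some odd $m$. In case (b), $\vartheta=m_1/m_2$ with $m_1+m_2$ odd, so $\Delta(m)\ge1/m_2$ for all odd $m$. Cases (c) and (d) follow from (C.3), since $\alpha_2=4/5$.

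For (e), note that $\Psi(q)$ is continuous in $\vartheta$ for fixed $q$, because only $|m|\le2q^{-1/3}$ matters. For each integer $L\ge1$, consider the sets

$$\{\vartheta:\Psi(q)<q^{1-1/L}\text{ for some }q<1/L\},\qquad\{\vartheta:\Psi(q)>q^{2/3+1/L}\text{ for some }q<1/L\}.$$

They are open. They are also dense in $(0,\infty)$, since they contain the rationals of types (a) and (b), respectively. By Baire's theorem, their intersection over all $L$ is the required dense $G_\delta$ set. ∎
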